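# Boosting ranking trees to the optimal ROC curve: a square-root law

Claude

*Autonomous unpublished manuscript*

***Abstract*—A ranking tree with optimal splits interpolates the optimal ROC curve by a broken line. This paper determines, up to logarithmic factors, what can be achieved when a split is only guaranteed a fraction γ of the gain of the best level set of the regression function. Suppose that this function is bounded away from 1, and let θ_K be the sup-norm error of the best K-piece interpolation of the optimal curve. We give a boosting algorithm which, without knowing the curve, comes within O(√K θ_K + ρ) of it after O(Kγ⁻² log³(1/ρ)) splits. Conversely, for every such curve and every small γ, no black-box procedure can guarantee an error of smaller order than √K θ_K with cKγ⁻² splits, where c is a universal constant. For procedures that only split subpopulations, as tree-growing methods do, the corresponding law is an error Kθ_K for Kγ⁻³ splits. When the curvature is bounded above and below, accuracy ε in sup norm or in AUC therefore costs γ⁻²ε^(−2/3) splits in the first case and γ⁻³ε⁻¹ in the second, up to logarithmic factors.**

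***Index Terms*—Bipartite Ranking, ROC Curve, AUC, Boosting, Decision Tree, Piecewise Linear Approximation, Oracle Complexity.**

## I. INTRODUCTION

In bipartite ranking, binary labels are used to learn an order on a feature space. The best order is that of the regression function, and its ROC curve lies above all others. Clémençon and Vayatis ([1], [2]) connected the learning of this order with approximation theory. A scoring function built from $K-1$ level sets of the regression function has a ROC curve which interpolates the optimal one with $K$ linear pieces. Their TREERANK algorithm looks for these sets by recursive splitting.

This construction needs optimal splits, since an instance sent to the wrong side is never recovered. Section V of [1] proposes several remedies, without guarantees: merging cells, reordering them, averaging trees, and boosting with label-dependent weights. It is then natural to ask how many imperfect splits are needed to approach the optimal curve, and whether the choice of remedy matters.

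For noiseless classification, the analogous question is settled by the theorems of Schapire and Freund ([3], [4]). For ranking, RankBoost [5] and the algorithm of Long and Servedio [6] drive the AUC towards 1, in the latter case also under random label flips. The target is then a single set. General regression functions were treated by Kalai ([8], [9]), using the branching programs of [7], and by Globus-Harris et al. [10]. These works call a learner on subpopulations and bound the squared error, under weak-learning assumptions of quadratic type. The assumption closest to ours is that of agnostic boosting, which solves one classification problem to accuracy $\varepsilon$ with $O(\gamma^{-2}\varepsilon^{-2})$ calls [11]. Combined with calibration, this type of argument handles all misclassification costs at once ([12], [13]). To our knowledge, the optimal number of calls for the ROC curve, and its dependence on the shape of the curve, had not been determined.

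We show that both are governed by the interpolation error studied in [1]. Let $\theta_K$ be this error for $K$ pieces. Assume that the regression function is bounded away from 1, and that each split achieves a small fraction $\gamma$ of the gain of the best level set. Then, for every optimal curve, the best guarantees of black-box procedures are as follows, up to logarithmic factors in the number of calls and an arbitrarily small additive error.

| Information used | Amount | Error in sup norm |
|---|---|---|
| Exact level sets (the benchmark of [1]) | $K-1$ | $\theta_K$ |
| Weak splits, with arbitrary weights and labels | $K/\gamma^2$ | $\sqrt K\,\theta_K$ |
| Weak splits of subpopulations only | $K/\gamma^3$ | $K\,\theta_K$ |

The second line is the main result. For the regular curves considered in [1], it gives $\gamma^{-2}\varepsilon^{-2/3}$ calls for the entire curve. The third line shows that growing, merging, reordering and averaging trees cannot match this rate, in either parameter.

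Section II describes the model. The algorithm and its guarantees are given in Section III, and the lower bounds in Section IV. Section V treats regular curves. The proofs are collected in the appendices.

## II. RANKING WITH APPROXIMATE SPLITS

### A. Setup

Let $(X,Y)$ take values in $\mathcal X\times\{0,1\}$. We write $\mu$ for the law of $X$, $\eta(x)=\mathbb P\{Y=1\mid X=x\}$ and $p=\mathbb EY>0$. Functions of $x$ are identified with the corresponding random variables. Throughout the paper we assume that
$$\eta\le 1-\lambda\qquad\text{for some }\lambda>0 .$$
This means that the optimal curve has a finite slope at the origin. The same condition is used for sup-norm consistency in [1].

For a scoring function $s:\mathcal X\to\mathbb R$ and $\alpha\in(0,1)$, consider the test $R=\mathbb I\{s>u\}+q\,\mathbb I\{s=u\}$, with $u\in\mathbb R$ and $q\in[0,1]$ chosen so that $\mathbb E[R\mid Y=0]=\alpha$. Then $\mathrm{ROC}(s,\alpha)=\mathbb E[R\mid Y=1]$, and $\mathrm{AUC}(s)$ is the integral of this curve. The optimal curve is $\mathrm{ROC}^*=\mathrm{ROC}(\eta,\cdot)$. It depends only on the law of $\eta(X)$. We use the two errors
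$$d_\infty(s)=\sup_{\alpha}\{\mathrm{ROC}^*(\alpha)-\mathrm{ROC}(s,\alpha)\},\qquad d_1(s)=\mathrm{AUC}(\eta)-\mathrm{AUC}(s)\le d_\infty(s).$$

**Definition 1** (Interpolation error)**.** *For $K\ge1$, $\theta_K$ is the infimum of the sup-norm distance between $\mathrm{ROC}^*$ and its linear interpolant, over all knots $0=\alpha_0\le\dots\le\alpha_K=1$.*

### B. Weak splitters

For $u\in\mathbb R$, let $\sigma_u=2\,\mathbb I\{\eta>u\}-1$. A *query* is a bounded measurable function $\varphi(x,y)$.

**Definition 2** (Weak splitter)**.** *Let $\gamma\in(0,1]$. A $\gamma$-weak splitter answers each query $\varphi$ with a measurable function $h:\mathcal X\to\{-1,+1\}$ such that*
$$\mathrm{Cov}(\varphi,h)\ \ge\ \gamma\,\sup_{u\in\mathbb R}\mathrm{Cov}(\varphi,\sigma_u).\tag{1}$$
*Its answer may depend on the earlier calls.*

To interpret (1), give each example the weight $|\varphi-\mathbb E\varphi|$ and label it by the sign of $\varphi-\mathbb E\varphi$. Then $\mathrm{Cov}(\varphi,h)$ is proportional to the true positive rate of $h$ minus its false positive rate. This is the splitting criterion of TREERANK, applied to the weighted data.

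*Remark 1.* (EXAMPLES.) Suppose that every level set of $\eta$ is a disjoint union of at most $k$ members of a class $\mathcal C$ containing $\emptyset$. By additivity, the best split in $\mathcal C$ satisfies (1) with $\gamma=1/k$. If $\mathcal C$ contains the level sets, as in the rate bounds of [1], any algorithm that maximizes the criterion within a factor $\gamma$ satisfies (1).

**Definition 3** (Procedures)**.** *A procedure is* black-box *if its queries and its output depend on $x$ only through the values $h_1(x),h_2(x),\dots$ of the answers received so far. A* subpopulation query *has the form $\varphi(x,y)=w(x)(y-q)$, where $w\ge0$ and the constant $q$ is such that $\mathbb E\varphi=0$.*

A black-box procedure may use unlimited computation and randomness. It may also know $\mathrm{ROC}^*$ and the joint law of $Y$ and the answers. The optimization step of TREERANK in a cell $A$ is the subpopulation query with $w=\mathbb I_A$. Merging cells, reordering them and averaging trees require no other kind of query.

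## III. A BOOSTING ALGORITHM FOR THE ROC CURVE

### A. The ANCHORRANK algorithm

The inputs are $\gamma$, an integer $K\ge1$ and a precision $\rho\in(0,1/2]$. We set $L=\operatorname{arsinh}(1/\rho)$, which is at least 1 and of order $\log(1/\rho)$. For the moment, expectations are computed exactly.

The algorithm works in *phases*. A phase has an anchor $a:\mathcal X\to[0,1]$, a step $\nu$ and a length $T$. Starting from $v_0=0$, for $t=0,\dots,T-1$ it forms the score $f_t$, chooses a direction $b_t:\mathcal X\to\{-1,+1\}$, and updates:
$$f_t=\mathrm{clip}(a+\rho\sinh v_t),\qquad v_{t+1}=v_t+\nu b_t .$$
Here clip is the projection onto $[0,1]$. The *gain* of round $t$ is $g_t=\mathbb E[(Y-f_t)b_t]$.

> **ANCHORRANK ALGORITHM**
>
> 1. **Initialization.** Set $a\equiv1/2$ and $M=\lceil19KL\rceil$.
> 2. **Local phases.** Run $\lceil L\rceil$ phases with $\nu=\gamma/60$ and $T=\lceil3600L/\gamma^2\rceil$. After each phase, replace $a$ by the average of $f_0,\dots,f_{T-1}$. Round $t$ has two steps.
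>    - (REGROUPING.) Choose a set $G\subset[0,1]$ of at most $M$ points minimizing $\mathbb E\,\mathrm{dist}(f_t,G)$. Divide $\mathcal X$ into cells according to the point of $G$ nearest to $f_t(x)$.
>    - (SPLITTING.) For each cell $A$, submit $\mathbb I_A(x)(y-f_t(x))$ and receive $h$. On $A$, let $b_t$ be the function $b\in\{h,+1,-1\}$ that maximizes $\mathbb E[\mathbb I_A(Y-f_t)b]$.
> 3. **Global phase.** Run one phase with $T=\lceil16KL^2/\gamma^2\rceil$ and $\nu=T^{-1/2}$. In round $t$, submit the single query $y-f_t(x)$ and receive $h$. Let $b_t$ maximize the gain among $h$ and the functions $\pm(2\,\mathbb I\{f_t>u\}-1)$, $u\in\mathbb R$.
> 4. **Output.** Return the score $f_t$ of the round of the global phase with the smallest gain.

The *subpopulation variant* takes $M=\lceil19KL/\gamma\rceil$ and submits $\mathbb I_A(x)(y-\mathbb E[Y\mid A])$ in the splitting step. It omits the global phase and returns the last anchor. Both versions are black-box.

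*Remark 2.* (THE ROLE OF THE ANCHOR.) Condition (1) provides a gain proportional to the absolute error of the score. This error may be carried by a few instances which are far from their place. Under the update above, an instance moves at a speed proportional to its distance from the anchor, so such instances can cross $[0,1]$ quickly. The hyperbolic sine is the mirror map of Ghai, Hazan and Singer [14], recentered here at each phase. Calling a learner on bins of the current score follows [7]–[10]. Testing the residual against thresholds of the score follows [13].

### B. Rate bounds

In the sequel, $C$ denotes a universal constant.

**Theorem 4.** *Assume that $\eta\le1-\lambda$. For every $\gamma$-weak splitter, the following holds.*

*(i)* ANCHORRANK *makes at most $CKL^3/\gamma^2$ calls, and its output $s$ satisfies*
$$d_\infty(s)\le\frac8\lambda\,\sqrt K\,\theta_K+\frac{10\rho}{p\lambda}.$$

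*(ii) The subpopulation variant makes at most $CKL^3/\gamma^3$ calls, and its output $s$ satisfies*
$$d_\infty(s)\le\frac8\lambda\,K\,\theta_K+\frac{10\rho}{p\lambda}.$$

No smoothness is required, and $\eta(X)$ may have atoms. The algorithm does not use $\theta_K$, $p$ or $\lambda$.

The algorithm can also be run on data. Consider a learner that receives $m(\xi,\delta)$ independent examples from any law $Q$ on $\mathcal X\times\{0,1\}$ with marginal $\mu$. Suppose that, with probability at least $1-\delta$, it returns a split $h$ such that
$$\mathrm{Cov}_Q(Y,h)\ge\gamma\sup_u\mathrm{Cov}_Q(Y,\sigma_u)-\xi .$$

**Corollary 5.** *Let $N$ be the bound on the number of calls in Theorem 4(i), and set $\xi=\gamma\rho/(30M)$. Run* ANCHORRANK *with such a learner and with empirical means, using $m(\xi,\delta/(2N))+C\xi^{-2}\log(N/\delta)$ fresh examples in each round. With probability at least $1-\delta$, the error bound of Theorem 4(i) holds with $16$ in place of $10$.*

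## IV. LOWER BOUNDS

### A. Black-box procedures

The next result shows that the factors $\sqrt K$ and $K$ in Theorem 4 are necessary for each individual curve.

**Theorem 6.** *Let $\pi$ be a law on $[0,1-\lambda]$ with mean $p>0$. There is a distribution of $(X,Y)$ under which $\eta(X)$ has law $\pi$, and for which the following holds with $c=10^{-7}$, for all $K\ge2$ and $\gamma\le1/64$.*

*(i) Every black-box procedure making at most $cK/\gamma^2$ calls can be given answers satisfying (1) such that its output obeys*
$$d_\infty(s)\ge\frac{\lambda}{100}\,\sqrt K\,\theta_K .$$

*(ii) Every black-box procedure making at most $cK/\gamma^3$ calls, all of them subpopulation queries, can be given answers satisfying (1) such that*
$$d_\infty(s)\ge\frac{\lambda}{100}\,K\,\theta_K .$$

*Remark 3.* (ORIGIN OF THE SQUARE ROOT.) The proof forms about $K$ blocks of instances. In each block it hides misplaced instances, which account for a share $\zeta$ of the dispersion of $\eta$ there. A level set cuts through the main part of at most one block. The splitter can therefore match its gain by giving a signal of strength $\gamma$ in that block and $\gamma\zeta$ in the others, without ever exposing the hidden instances. One call releases an amount of information of order $\gamma^2(1+K\zeta^2)$, and the hidden instances cause an error of order $K\zeta\theta_K$. The best choice is $\zeta\asymp K^{-1/2}$.

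*Remark 4.* (GLOBAL VS. LOCAL.) The proof bounds from below the excess risk of a single cost-sensitive classification problem. In this model, and up to logarithmic factors, the entire ROC curve thus costs no more than its hardest point.

### B. Procedures that see the instances

The black-box restriction in Theorem 6(i) can be lifted, if the splitter is allowed an arbitrarily small additive error as in Corollary 5.

**Proposition 7.** *Let $\pi$, $K$, $\gamma$ be as in Theorem 6, and let $\theta_K$ be computed from $\pi$. Fix $N\le cK/\gamma^2$, $n\ge0$ and $\xi,\delta>0$. Let $\mu$ be uniform on a sufficiently large finite set, and draw the values $\eta(x)$ independently from $\pi$. Consider any randomized procedure which receives $n$ examples, submits $N$ arbitrary queries bounded by $1$, and returns an arbitrary scoring function $s$. Its queries can be answered so that, with probability at least $1-\delta$, all answers satisfy (1) up to an additive error $\xi$, while*
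$$\mathbb E\,d_\infty(s)\ge\frac{\lambda}{100}\sqrt K\,\theta_K .$$

## V. THE CASE OF REGULAR CURVES

Call $\mathrm{ROC}^*$ *regular* if it is twice differentiable on $[0,1]$, with a second derivative lying between two negative constants. This is the setting of Proposition 15 of [1].

**Corollary 8.** *Fix a law of $\eta(X)$ with a regular optimal curve, $\gamma\le1/64$ and $i\in\{1,\infty\}$. Let $N(\varepsilon)$ be the least number of calls with which a black-box procedure guarantees $d_i(s)\le\varepsilon$, for all distributions with this law and all $\gamma$-weak splitters. Let $N_{\rm sub}(\varepsilon)$ be the same quantity for procedures limited to subpopulation queries. For small $\varepsilon$,*
$$\frac{c_1}{\gamma^2\varepsilon^{2/3}}\le N(\varepsilon)\le\frac{c_2\log^3(1/\varepsilon)}{\gamma^2\varepsilon^{2/3}},\qquad\quad\frac{c_1}{\gamma^3\varepsilon}\le N_{\rm sub}(\varepsilon)\le\frac{c_2\log^3(1/\varepsilon)}{\gamma^3\varepsilon},$$
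*where $c_1,c_2>0$ depend only on the law of $\eta(X)$.*

With exact level sets, of the order of $\varepsilon^{-1/2}$ pieces suffice. Losing a fixed constant factor at each split therefore changes the exponent, from $1/2$ to $2/3$ for boosting and from $1/2$ to $1$ for methods that only split subpopulations.

## VI. CONCLUSION

The piecewise linear approximation of the optimal ROC curve still determines the cost of ranking when splits are inexact. The interpolation error is multiplied by $\sqrt K$ if the queries may use the residuals, and by $K$ if they only select subpopulations. Three questions are left open: the exact logarithmic factors, the transition to exact splits as $\gamma$ approaches 1, and the optimal sample size.

## APPENDIX A - TWO FACTS ABOUT ROC CURVES

Let $\bar\eta:[0,1]\to[0,1-\lambda]$ be the nondecreasing quantile function of $\eta(X)$. The optimal curve is parametrized by
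$$v\mapsto\Big(\frac1{1-p}\int_v^1(1-\bar\eta),\ \frac1p\int_v^1\bar\eta\Big).$$
For an interval $I\subset[0,1]$, let $\mathrm{gap}(I)$ be the largest vertical distance between the corresponding arc and its chord. Let $q_I$ be the mean of $\bar\eta$ on $I$, and set $\mathrm{dev}(I)=\min_u\int_I|\bar\eta-u|$.

**Lemma 9.** *We have $\int_I|\bar\eta-q_I|\le2p\,\mathrm{gap}(I)$ and $\mathrm{gap}(I)\le\mathrm{dev}(I)/(p\lambda)$.*

*Proof:* The chord has slope $(1-p)q_I/(p(1-q_I))$. The vertical distance at $v\in I$ is therefore the integral of $(\bar\eta-q_I)/(p(1-q_I))$ over $I\cap[v,1]$. Maximizing over $v$ gives
$$\mathrm{gap}(I)=\frac{\int_I|\bar\eta-q_I|}{2p(1-q_I)} .$$
It remains to use $\lambda\le1-q_I\le1$ and $\int_I|\bar\eta-q_I|\le2\,\mathrm{dev}(I)$. ∎

The next lemma is a form, for ROC curves, of the indistinguishability argument of [12] and [13].

**Lemma 10.** *For $f:\mathcal X\to[0,1]$, set*
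$$D(f)=\sup_{u,u'\in\mathbb R}\mathbb E\big[(\eta-f)(\mathbb I\{\eta>u\}-\mathbb I\{f>u'\})\big].$$
*Then $D(f)\le\mathbb E|\eta-f|$ and $d_\infty(f)\le2D(f)/(p\lambda)$.*

*Proof:* The first inequality is clear. Fix $\alpha$, and let $R^*$ and $R$ be the tests of level $\alpha$ based on $\eta$ and on $f$. Let $u$ be the threshold of $R$. Since $\mathbb E[(R^*-R)(1-\eta)]=0$, we have
$$\Delta:=p\,(\mathrm{ROC}^*(\alpha)-\mathrm{ROC}(f,\alpha))=\mathbb E[(R^*-R)\eta]=\mathbb E[R^*-R].$$
Both tests are convex combinations of limits of the indicators in the definition of $D(f)$. Moreover, $(R^*-R)(f-u)\le0$. Hence
$$(1-u)\Delta=\mathbb E[(R^*-R)(\eta-u)]\le\mathbb E[(R^*-R)(\eta-f)]\le D(f).$$
If $u\le1-\lambda/2$, this gives $\Delta\le2D(f)/\lambda$. Otherwise, $f-\eta\ge(1-\eta)/2$ wherever $R>0$. Using the empty level set of $\eta$ in $D(f)$, we then get
$$\lambda\Delta\le\mathbb E[R^*(1-\eta)]=\mathbb E[R(1-\eta)]\le2\,\mathbb E[R(f-\eta)]\le2D(f).\qquad∎$$

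## APPENDIX B - PROOFS

### Proof of Theorem 4

Set $\omega=1$ for ANCHORRANK and $\omega=\gamma$ for the variant, so that $M=\lceil19KL/\omega\rceil$. The numbers of calls follow directly from the description of the algorithm.

Let $G_0\subset[0,1]$ minimize $\mathbb E\,\mathrm{dist}(\eta,G_0)$ among sets of at most $K$ points, and call the minimum $e^*$. Applying Lemma 9 to the pieces of any interpolant gives
$$e^*\le2pK\theta_K.\tag{2}$$
Within a phase, we write $e=\mathbb E|\eta-a|$ and $e_t=\mathbb E|\eta-f_t|$.

**Lemma 11.** *In a phase with $\nu\le1/2$ and arbitrary directions $b_t$, there are numbers $U_t$ such that $U_0=2\rho+Le$ and*
$$U_t\ge\rho+\mathbb E|f_t-a|,\qquad U_{t+1}\le U_t-\nu g_t+\nu^2\big(\rho+\mathbb E|f_t-a|\big).$$

*Proof:* Fix $x$. Put $F(v)=\mathrm{clip}(a+\rho\sinh v)$ and $\Psi(v)=\int_0^v(F-\eta)$. Let $V\subset[-L,L]$ be the closed interval on which $a+\rho\sinh v\in[0,1]$, and let $\bar v$ be the projection of $v$ onto $V$.

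We have $F=1$ to the right of $V$ and $F=0$ to its left. Thus $F(v)=F(\bar v)$, and
$$\Psi(v)\ge\Psi(\bar v)=\rho(\cosh\bar v-1)-\bar v(\eta-a)\ge|F(v)-a|-\rho-L|\eta-a|.$$
The derivative of $F$ vanishes outside $V$. If $v'\in V$ and $|v'-v|\le\nu$, then $|v'-\bar v|\le\nu$, so that
$$\rho\cosh v'\le\exp(\nu)\,\rho\cosh\bar v\le2(\rho+|F(v)-a|).$$
For $b=\pm1$, Taylor's formula now yields
$$\Psi(v+\nu b)\le\Psi(v)-\nu b(\eta-F(v))+\nu^2(\rho+|F(v)-a|).$$
The lemma follows with $U_t=\mathbb E\Psi(v_t)+2\rho+Le$. ∎

**Lemma 12.** *In each round of a local phase, $g_t\ge\frac\gamma6(e_t-e^*-\rho)$.*

*Proof:* Write $f=f_t$. For a cell $A$ of positive mass, with grid point $u_A$, set
$$e_A=\mathbb E[\mathbb I_A|\eta-f|],\qquad\Delta_A=\mathbb E[\mathbb I_A|f-u_A|],\qquad\beta_A=\big|\mathbb E[\mathbb I_A(\eta-f)]\big|.$$
We first show that the answer $h$ satisfies
$$\mathbb E[\mathbb I_A(\eta-f)h]\ge\gamma(e_A-4\Delta_A/\omega)-2\beta_A.\tag{3}$$

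For ANCHORRANK, we use $(\eta-f)\sigma_{u_A}\ge|\eta-f|-2|f-u_A|$. It gives $\mathrm{Cov}(\varphi,\sigma_{u_A})\ge e_A-2\Delta_A-\beta_A$. Since $\mathbb E[\varphi h]\ge\mathrm{Cov}(\varphi,h)-\beta_A$, condition (1) implies (3).

For the variant, let $q=\mathbb E[Y\mid A]$ and note that $\mathbb E[\mathbb I_A|q-f|]\le\beta_A+2\Delta_A$. Condition (1) with $u=q$ gives $\mathbb E[\mathbb I_A(\eta-q)h]\ge\gamma\,\mathbb E[\mathbb I_A|\eta-q|]$. Replacing $q$ by $f$ on both sides costs at most $2(\beta_A+2\Delta_A)$, which proves (3).

One of the two constant directions gains $\beta_A$ on $A$. By (3), the best of the three candidates therefore gains at least $\frac\gamma3(e_A-4\Delta_A/\omega)$. Summing over the cells, we obtain
$$g_t\ge\frac\gamma3\Big(e_t-\frac4\omega\,\mathbb E\,\mathrm{dist}(f,G)\Big).\tag{4}$$

To bound the last term, consider those points
$$u\pm\rho\big((1+\omega/8)^j-1\big),\qquad u\in G_0,\quad j=0,1,\dots,\lfloor9L/\omega\rfloor,$$
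which lie in $[0,1]$. There are at most $M$ of them. We have $\log(1+\omega/8)\ge\omega/9$ and $\log(1+1/\rho)\le L$. Hence a number in $[0,1]$ at distance $d$ from $G_0$ is within $\omega(d+\rho)/8$ of one of these points. Since $G$ is optimal,
$$\mathbb E\,\mathrm{dist}(f,G)\le\frac\omega8(e_t+e^*+\rho).$$
Inserting this bound in (4) proves the lemma. ∎

**Local phases.** Let $\bar e$ be the average of $e_0,\dots,e_{T-1}$. We sum the recursion of Lemma 11, using Lemma 12, $U_T\ge0$ and $\mathbb E|f_t-a|\le e+e_t$:
$$\frac{\nu\gamma T}6(\bar e-e^*-\rho)\le2\rho+Le+\nu^2T(\rho+e+\bar e).$$
Here $\nu\gamma T/6\ge10L$ and $6\nu/\gamma=1/10$. It follows that $9\bar e\le2e+10e^*+13\rho$. By convexity, the error of the new anchor is at most
$$\bar e\le\frac e4+\frac32(e^*+\rho).$$
Since $4^{-L}\le\rho$, the last anchor satisfies
$$\mathbb E|\eta-a|\le2e^*+3\rho.\tag{5}$$
Together with (2) and Lemma 10, this proves (ii).

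**Global phase.** Lemma 11 gives $U_{t+1}\le(1+\nu^2)U_t-\nu g_t$. Suppose that $g_t>2\nu U_0$ for every $t<T$. By induction, we would have $U_t\le U_0$ and $U_{t+1}<U_t-\nu^2U_0$. Since $\nu^2T=1$, this would force $U_T<0$. The gain $g$ of the selected round therefore satisfies, by (5),
$$g\le\frac{2U_0}{\sqrt T}\le\frac{\gamma\,(2e^*+5\rho)}{2\sqrt K}.$$

Let $f$, $\varphi$ and $h$ be the score, the query and the answer of that round. The constants $\pm1$ are among the candidates, so $|\mathbb E\varphi|\le g$ and $\mathrm{Cov}(\varphi,h)\le2g$. By (1),
$$\mathbb E[(\eta-f)\sigma_u]\le2g/\gamma+g\qquad\text{for all }u.$$
The remaining candidates give $|\mathbb E[(\eta-f)(2\,\mathbb I\{f>u'\}-1)]|\le g$ for all $u'$. Hence
$$D(f)\le\frac{2g}\gamma\le\frac{2e^*+5\rho}{\sqrt K}.$$
Part (i) follows from (2) and Lemma 10. ∎

### Proof of Corollary 5

All the queries are bounded by 1. To submit $\varphi$, we give the learner examples whose labels are redrawn as Bernoulli variables with parameter $(1+\varphi)/2$. The queries of one round share the first part of the sample of that round. With probability at least $1-\delta/2$, all answers satisfy (1) up to $2\xi$.

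The second part of each sample is used for estimation. We apply Hoeffding's inequality and its uniform version over thresholds of $f_t$. With probability at least $1-\delta/2$, in all rounds, the gains of all candidates and the distribution function of $f_t$ are estimated within $\xi$. Since $\mathrm{dist}(\cdot,G)$ is 1-Lipschitz, $\mathbb E\,\mathrm{dist}(f_t,G)$ is then estimated within $\xi$, uniformly in $G$.

On these events, the proof of Lemma 12 loses at most $3\xi$ per cell and $2\xi$ for the choice of $G$. The total loss is at most $5M\xi=\gamma\rho/6$. Lemma 12 and (5) thus hold with $e^*+\rho$ in place of $e^*$. Lemma 11 is unaffected.

In the global phase, the best candidate of the selected round has a true gain $g\le\min_tg_t+2\xi$. The argument above gives $D(f)\le(2g+\xi)/\gamma$. Therefore $D(f)\le2e^*/\sqrt K+8\rho$, and we conclude by (2) and Lemma 10. ∎

### Proof of Theorem 6

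Let $X=(X_1,X_2)$ be uniform on $[0,1]^2$, and let $\eta(X)=\bar\eta(X_1)$, where $\bar\eta$ is the quantile function of $\pi$. We may assume that $\theta_K>0$. Set
$$\kappa=p\lambda\theta_K/2,\qquad J=\lfloor K/2\rfloor\ge K/3 .$$
A parameter $\zeta\in(0,1/8]$ will be chosen later.

**Blocks.** The quantity $\mathrm{dev}(I)$ is continuous in the endpoints of $I$ and nondecreasing for inclusion. Starting from 0, cut off consecutive intervals with $\mathrm{dev}=\kappa$ for as long as possible. This produces at least $K$ intervals $I_1,I_2,\dots$. Otherwise, $[0,1]$ would be covered by at most $K$ intervals with $\mathrm{dev}\le\kappa$, and Lemma 9 would give $\theta_K\le\theta_K/2$.

Choose $u_0$ such that $\bar\eta\le u_0$ on $I_1,\dots,I_J$ and $\bar\eta\ge u_0$ on $I_{J+1},\dots,I_{2J}$. For $j\le J$, pair $I_j$ with $I_{J+j}$. Name the two intervals $H$ and $H'$ in such a way that the means $\ell$ and $\ell'$ of $|\bar\eta-u_0|$ on them satisfy $\ell\le\ell'$. We call $H$ the *host*. By definition of dev, both $|H|\ell$ and $|H'|\ell'$ are at least $\kappa$.

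We can therefore choose a rectangle $O$ with base $H'$ and mass
$$\mu(O)=\zeta\kappa/\ell'\le\zeta\min(|H|,|H'|).$$
The $j$-th *block* is $B=(H\times[0,1])\cup O$, and its *scale* is $r=\kappa/\mu(B)$. The $J$ blocks are disjoint. Let $\chi$ equal $+1$ on the upper half of $H$, $-1$ on the lower half, and $0$ on $H'$. Then $\mathbb E[\chi\mid B]=0$ and $\mathbb E[\chi\eta\mid B]=r$.

**Atoms and moves.** Let $|z|\le1/2$. An *atom at position $z$* is a subset $A$ of a block $B$ with two properties. It consists of three rectangles, whose bases are $H'$ and the two halves of $H$. The law of $X_1$ given $A$ has density $1+z\chi$ with respect to its law given $B$. In particular, $B$ is an atom at position 0.

Suppose that $|z|+\tau\le1/2$. A *move of length $\tau$* cuts each rectangle of $A$ horizontally, in the proportions
$$\frac{1+(z\pm\tau)\chi}{2(1+z\chi)} .$$
This divides $A$ into two atoms of equal mass, at positions $z+\tau$ and $z-\tau$.

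**Lemma 13.** *Let $A$ be an atom at position $z$, and let $f=\mathbb E[\eta\mid A]$.*

*(a) We have $f=\mathbb E[\eta\mid B]+zr$.*

*(b) We have $\mathbb E[|\eta-f|\mid A]\le4r$. If $\sigma_u$ is almost everywhere constant on the host, then $|\mathrm{Cov}(\eta,\sigma_u\mid A)|\le10\zeta r$.*

*(c) Both $\mathbb E[(\eta-u_0)_+\mid A]$ and $\mathbb E[(u_0-\eta)_+\mid A]$ are at least $\zeta r$.*

*(d) We have $\inf_H\bar\eta+r/8<f<\sup_H\bar\eta-r/8$.*

*Proof:* Part (a) is immediate. For the other parts, note that the density $1+z\chi$ lies in $[1/2,3/2]$ and equals 1 on $O$. In particular, $\mathbb P(O\mid A)=\zeta r/\ell'\le\zeta$.

(b) Let $u_H$ be the value of $\bar\eta$ at the midpoint of $H$. It is a median, so $\int_H|\bar\eta-u_H|=\kappa$ and $|u_H-u_0|\le2\ell\le2\ell'$. The host contributes at most $3r/2$ to $\mathbb E[|\eta-u_H|\mid A]$, and $O$ contributes at most $3\zeta r$. This expectation is thus at most $2r$, and so is $|f-u_H|$. The first bound follows. If $\sigma_u$ is constant on the host, we subtract this constant and obtain
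$$|\mathrm{Cov}(\eta,\sigma_u\mid A)|\le2\,\mathbb E[|\eta-f|\,\mathbb I_O\mid A]\le2(3\zeta r+2\zeta r).$$

(c) The values of $\eta$ on $O$ and on the host lie on opposite sides of $u_0$. They contribute $\zeta r$ and at least $r/2$, respectively, to $\mathbb E[|\eta-u_0|\mid A]$.

(d) Let $f_H=\mathbb E[\eta\mid A\setminus O]$. If $u$ is the infimum or the supremum of $\bar\eta$ on $H$, then
$$|f_H-u|=\frac1{|H|}\int_H(1+z\chi)|\bar\eta-u|\ge\frac\kappa{2|H|}\ge\frac r2.$$
On the other hand, $|f-f_H|=\mathbb P(O\mid A)(\ell'+|f_H-u_0|)\le\frac52\zeta r\le\frac5{16}r$. ∎

**The splitter.** The splitter maintains a partition of the square into finitely many *open* atoms and a *revealed* set. Initially, the open atoms are the blocks. Let $\mathcal F$ be the $\sigma$-field generated by the open atoms and all Borel subsets of the revealed set, and let $f=\mathbb E[\eta\mid\mathcal F]$. We regard $r$ as a function of $x$, equal to the scale of the block on each open atom and to 0 on the revealed set.

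Given a query $\varphi$, which we may center, the splitter proceeds in three steps.

1. It applies moves of length at most $16\gamma\le1/4$ to some open atoms, as specified below. This gives a finer $\sigma$-field $\mathcal F'$.
2. It returns the sign $h$ of $\mathbb E[\varphi\mid\mathcal F']$, with the value $+1$ at zero. Thus $\mathrm{Cov}(\varphi,h)=\mathbb E\big|\mathbb E[\varphi\mid\mathcal F']\big|$.
3. It adds to the revealed set every atom whose position satisfies $|z|\ge1/4$.

All past answers are measurable for the current $\mathcal F$. The same is then true of the next query, as a function of $x$, and of the output.

Let $Z_j$ be the final position of a random point of block $j$, a position being frozen once the point is revealed. In both parts of the theorem we will prove that
$$\sum_{j\le J}\mathbb EZ_j^2\le J/32.\tag{6}$$

**Consequence of (6).** By Markov's inequality, the revealed fractions of the blocks add up to at most $J/2$. At the end of the run, we thus have $\mathbb Er\ge J\kappa/2$.

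Let $R$ be an $\mathcal F$-measurable test with values in $[0,1]$. It is constant on each open atom, so Lemma 13(c) gives
$$\mathbb E[(\eta-u_0)(\mathbb I\{\eta>u_0\}-R)]=\mathbb E[(1-R)(\eta-u_0)_++R(u_0-\eta)_+]\ge\zeta\,\mathbb Er.\tag{7}$$
Let $\alpha$ be the false positive rate of $\{\eta>u_0\}$, and take for $R$ the test of level $\alpha$ based on $s$. The left side of (7) then equals $p(1-u_0)(\mathrm{ROC}^*(\alpha)-\mathrm{ROC}(s,\alpha))$. Therefore
$$d_\infty(s)\ge\zeta J\lambda\theta_K/4.\tag{8}$$

**Proof of (i).** Take $\zeta=1/(8\sqrt J)$. Write the centered query as
$$\varphi(x,y)=w(x)(y-f(x))+\psi(x),$$
where $w$ and $\psi$ are $\mathcal F$-measurable and may have any sign. Let $S=\sup_u\mathbb E[\varphi\sigma_u]\ge0$, and choose $u$ with $\mathbb E[\varphi\sigma_u]\ge S/2$.

Since $\bar\eta$ is monotone, $\sigma_u$ is constant on every host except at most one. The splitter moves every open atom, with length $\tau=16\gamma$ in the exceptional block and $\tau=40\gamma\zeta$ in the other blocks. By Lemma 13(b), we have $|\mathrm{Cov}(\eta,\sigma_u\mid\mathcal F)|\le\tau r/(4\gamma)$ everywhere. Hence
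$$\frac S2\le\mathbb E|\psi|+\frac1{4\gamma}\,\mathbb E[|w|\tau r].$$
By Lemma 13(a), $\mathbb E[\varphi\mid\mathcal F']$ equals $\psi\pm w\tau r$ on the two halves of each atom. It follows that
$$\mathrm{Cov}(\varphi,h)=\mathbb E\max(|\psi|,|w|\tau r).$$
Consequently $S\le(2+\frac1{2\gamma})\mathrm{Cov}(\varphi,h)\le\mathrm{Cov}(\varphi,h)/\gamma$, and (1) holds.

A move of length $\tau$ increases the mean squared position of an atom by $\tau^2$. One call therefore increases the sum in (6) by at most $256\gamma^2+1600J\gamma^2\zeta^2=281\gamma^2$. Thus (6) holds after $cK/\gamma^2$ calls, and (8) gives $d_\infty(s)\ge\lambda\sqrt K\theta_K/56$.

**Proof of (ii).** Take $\zeta=1/8$, and give all moves the length $\tau=16\gamma$. For the query $\varphi=w(x)(y-q)$, the splitter moves exactly those open atoms on which $|f-q|<\tau r/2$.

Let $f'=\mathbb E[\eta\mid\mathcal F']$. On each open atom of $\mathcal F$, whether it is moved or not, the mean of $|f'-q|$ is at least $\max(|f-q|,8\gamma r)$. Since $\mathrm{Cov}(\varphi,h)=\mathbb E[w|f'-q|]$, Lemma 13(b) yields
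$$\sup_u\mathbb E[\varphi\sigma_u]\le\mathbb E[w|f-q|]+4\,\mathbb E[wr]\le\Big(1+\frac1{2\gamma}\Big)\mathrm{Cov}(\varphi,h).$$
Thus (1) holds.

If an atom is moved, Lemma 13(d) shows that $\inf_H\bar\eta<q<\sup_H\bar\eta$. This can hold for only one host. Positions are multiples of $\tau$, so by Lemma 13(a) the moved atoms all have the same position. Each call therefore acts on at most one position of one block, and sends half of the mass found there to each neighboring position.

We now use the spread argument of Paterson, Peres, Thorup, Winkler and Zwick [15, Lemma 5.10]. Suppose that block $j$ is affected by $n_j$ calls, which move fractions $m_1,\dots,m_{n_j}$ of its mass. Let $W=Z_j/\tau$, and let $W'$ be an independent copy of $W$. The $k$-th of these calls increases $\mathbb EW^2$ by $m_k$ and $\mathbb E|W-W'|$ by $m_k^2$. Since $\mathbb EW=0$, the Cauchy–Schwarz inequality gives
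$$(\mathbb EW^2)^2\le n_j\,\mathbb E|W-W'|\le n_j\sqrt{2\,\mathbb EW^2}.$$
Hence $\mathbb EW^2\le(2n_j^2)^{1/3}$. We have $\sum_jn_j\le3cJ/\gamma^3$, so by concavity
$$\sum_j\mathbb EZ_j^2\le256\,(18c^2)^{1/3}J\le J/32 .$$
This is (6), and (8) gives $d_\infty(s)\ge\lambda K\theta_K/96$. ∎

### Proof of Proposition 7

Let $M_0=|\mathcal X|$. All limits below are taken as $M_0\to\infty$, uniformly over procedures. Give each $x\in\mathcal X$ an independent hidden location, uniform on the unit square. Let $\eta(x)$ be the value at this location of the regression function used in Theorem 6.

Define the *record* to consist of the random bits of the procedure, its sample, the locations of the sampled and revealed points, and the past and current atoms of all other points. The moves will be functions of the record. Conditionally on the record, the unknown locations are therefore independent and uniform on their atoms.

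Let $\bar P$ be the conditional law, given the record, of a uniform point $x$, its location and a fresh label. Under $\bar P$, the location of $x$ is either known or uniform on an open atom. The construction in Theorem 6(i) thus applies with $\mathcal F$ generated by $x$, for which every query is measurable. It yields an answer $h$, a function of $x$ and of its new atom, which satisfies (1) under $\bar P$.

The true means of $\varphi$, $h$, $\varphi h$, $\sigma_u$ and $\varphi\sigma_u$ are averages of $M_0$ conditionally independent bounded terms. They differ from their values under $\bar P$ by $O(M_0^{-1/2})$ in expectation. This holds uniformly in $u$, by symmetrization and Doob's inequality for partial sums. Hence all $N$ answers satisfy (1) up to $\xi$, with probability tending to 1.

The proportion of sampled points tends to 0, and the proportion of points in each block tends to its mass. Each move is a centered step given the record. The computation proving (6) therefore remains valid in expectation, and the expected final average of $r$ is at least $J\kappa/2-o(1)$.

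Inequality (7) holds under $\bar P$ for every threshold test based on $s$. Since $s$ is determined by the record, Doob's inequality transfers it to the true distribution, uniformly over these tests, with an expected error $o(1)$. Finally, the proportion of positive labels tends to $p$ in probability; we set $d_\infty=0$ on the negligible event that it vanishes. We obtain $\mathbb E\,d_\infty(s)\ge\lambda\sqrt K\theta_K/56-o(1)$. ∎

### Proof of Corollary 8

On an interval of abscissas of length $\Delta$, the distance between a regular curve and its chord is of order $\Delta^2$. Hence $\theta_K\asymp K^{-2}$. The upper bounds follow from Theorem 4, with $\rho\asymp\varepsilon$ and with $K\asymp\varepsilon^{-2/3}$ or $K\asymp\varepsilon^{-1}$. The lower bounds for $d_\infty$ follow from Theorem 6.

It remains to prove (8) for $d_1$, up to a constant, when $K$ is large. We keep the notation of that proof, and use primes for independent copies. For any scoring function,
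$$4p(1-p)(\mathrm{AUC}(s)-1/2)=\mathbb E[(\eta-\eta')\,\mathrm{sgn}(s-s')].$$
If $s$ is $\mathcal F$-measurable, the right side is at most $\mathbb E|f-f'|\le\mathbb E|f-\eta'|$. Therefore
$$4p(1-p)\,d_1(s)\ge\mathbb E|\eta-\eta'|-\mathbb E|f-\eta'|=2\int\mathbb E\min\Big(\mathbb E[(\eta-u)_+\mid\mathcal F],\ \mathbb E[(u-\eta)_+\mid\mathcal F]\Big)\,\pi(du).$$

The slope of $\mathrm{ROC}^*$ at the parameter $v$ is $(1-p)\bar\eta(v)/(p(1-\bar\eta(v)))$. Regularity thus makes $\bar\eta$ bi-Lipschitz. It follows that $\mathrm{dev}(I)\asymp|I|^2$, and that each $I_j$ has length of order $1/K$.

The two intervals of a pair are separated by $J-1$ others. So there is a constant $c_0>0$ with the following property. For each pair, a set of levels $u$ of $\pi$-mass at least $c_0$ lies between the values of $\bar\eta$ on $H$ and on $H'$, at distance at least $c_0$ from both. For such $u$, the minimum above is at least $c_0\,\mathbb P(O\mid A)\ge c_0\zeta r$ on each open atom $A$ of the block. We conclude that
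$$4p(1-p)\,d_1(s)\ge2c_0^2\,\zeta\,\mathbb Er\ge c_0^2\,\zeta J\kappa,$$
which has the same order as (8). ∎
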